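\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf{y}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{The Hard Edge for Every Covariance:\\ The Least Singular Value of Overparameterized Designs}}
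\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of benign overfitting rest on lower bounds for the least eigenvalue of the Gram matrix $XX^\top$ of $n$ samples in $p\ge n$ dimensions. The bounds in use need a part of the covariance whose effective rank is much larger than $n$. We determine this eigenvalue for every $n$, $p$ and covariance, when the covariates have independent sub-Gaussian coordinates with bounded densities. We identify its typical size up to a constant factor, and we bound its whole lower tail by an explicit function of the population spectrum. For Gaussian data the tail bound is optimal for every covariance, up to constant factors in the threshold and the probability. We also prove a Bai--Yin law with relative error: the ratio of the least eigenvalue to the left edge of the Marchenko--Pastur law tends to one whenever a single effective dimension diverges, however slowly. As an application we find the implicit bias and the conditioning of interpolating two-layer linear networks beyond the benign regime.
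\end{abstract}

\tableofcontents

\section{Introduction}

A model can interpolate noisy labels and still predict well. This is best understood for the minimum $\ell_2$-norm interpolant \cite{BLLT20,TB23,CM24} and for linear networks trained by gradient flow \cite{CLB22,CL23}. These analyses invert the Gram matrix $XX^\top$ of the $n\times p$ design, so they need its least eigenvalue $\mu_n(XX^\top)$. This number governs how much interpolation can amplify an error in the labels, and how slowly gradient methods remove the last of the residual. The usual way to bound it is to discard the leading eigendirections of the covariance $\Sigma$ and to show that the rest contribute nearly a multiple of the identity \cite{BLLT20,TB23,Che26}. The remaining directions must then have effective rank much larger than $n$. No such split exists if the spectrum decays quickly or if $p$ is close to $n$. Polynomial decay, and exponential decay with Gaussian data, have been treated separately up to constants \cite{CLKB24}.

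In random matrix theory this end of the spectrum is called the hard edge. For $\Sigma=I$ and proportional dimensions, Bai and Yin \cite{BY93} showed that the least singular value is asymptotic to $\sqrt p-\sqrt n$. For all $p\ge n$, Rudelson and Vershynin \cite{RV09} proved that
\begin{equation}\label{e:rv}
\Pr\Big[\mu_n(XX^\top)^{1/2}\le \eps\big(\sqrt p-\sqrt{n-1}\big)\Big]\le (C\eps)^{p-n+1}+e^{-cp}.
\end{equation}
The assumptions on the entries have since been relaxed \cite{Liv21,DF24}, with the same isotropic scale in the conclusion. For general $\Sigma$, the edge has been located in the proportional regime under boundedness assumptions on the spectrum \cite{BS98,KY17}. Free probability gives non-asymptotic locations \cite{BvH24}, with additive errors that can be far larger than the eigenvalue itself. H\"aggblom \cite{Hag26} recently treated square matrices with arbitrary covariance, for thresholds in a shrinking window.

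Chatterji, Long and Bartlett \cite{CLB22} met the gap between these two bodies of work. They showed that an interpolating two-layer linear network rescales its initialization by a factor governed by $\Tr((XX^\top)^{-1})$. To control this trace they needed a multiplicative lower tail bound for a matrix that is both rectangular and anisotropic, and they found none in the literature. They proved that
\begin{equation}\label{e:clb}
\Pr\big[\mu_n(XX^\top)\le \eps\Tr\Sigma\big]\le (C\eps)^{cr}\qquad\text{if}\qquad r:=\Tr\Sigma/\|\Sigma\|_{op}\ge Cn .
\end{equation}

We solve this problem under their distributional assumptions, with no condition on $\Sigma$. Let $\es_j$ be the $j$th elementary symmetric polynomial of the eigenvalues $\lambda_i$ of $\Sigma$. We prove that
\[
\Pr\big[\mu_n(XX^\top)\le t\big]\le \min_{0\le d\le p-n+1}\left(\frac{(Ct)^d\,\es_{n-1}}{d!\;\es_{n-1+d}}\right)^{1/2}.
\]
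This contains both \eqref{e:clb} and, for entries with bounded densities, \eqref{e:rv}. For Gaussian data we prove a reverse inequality, for all $\Sigma$ and $t$. We also show that
\[
\mu_n(XX^\top)=(1+o(1))\,\max_{\tau>0}\ \tau\Big(\sum_i\frac{\lambda_i}{\lambda_i+\tau}-n+\frac12\Big)
\]
as soon as an effective dimension $D$, defined below, diverges. To our knowledge even the order of magnitude was not known for general $\Sigma$.

The difficulty is that $D$ may be tiny compared with $n$. An argument that gives up $\sqrt n$ dimensions, or a factor of $\log n$, then gives up the answer. Our main tool avoids such losses. We reveal the rows one at a time and follow the covariance of a fresh row after the revealed rows are projected out. Each step multiplies a ratio of elementary symmetric polynomials of this covariance by a ratio of two quadratic forms. The means of these forms are integers that do not depend on $\Sigma$, and their relative fluctuations are summable over the steps. This lets us reduce the problem to a few rows, as in \cite{RV09}, where we finish with a volume argument related to the random rounding of \cite{Liv21}. Ratios of these polynomials are familiar from volume sampling \cite{DRVW06,GS12}, where they are exact expectations under a determinantal law. Here the rows are independent. For the sharp constant, we exclude isolated small eigenvalues by computing how much each column contributes to them.

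Section~\ref{s:prelim} describes the setting and Section~\ref{s:main} states the results. The two theorems are proved in Section~\ref{s:proofs} and the Gaussian lower bound in Section~\ref{s:lower}. Section~\ref{s:disc} lists some open questions.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[k]=\{1,\dots,k\}$. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$, and $\es_j(M)$ is their $j$th elementary symmetric polynomial, with $\es_0=1$. For an event $\cE$, we write $\E[\xi;\cE]=\E[\xi\mathbf 1_{\cE}]$.

Let $M\succeq0$. By Newton's inequalities, $\es_j(M)/\es_{j-1}(M)$ is nonincreasing in $j$. Enlarging each $(j-1)$-element set of indices by one index in all possible ways shows that
\begin{equation}\label{e:elem}
\big(\Tr M-(j-1)\|M\|_{op}\big)\,\es_{j-1}(M)\le j\,\es_j(M)\le \Tr(M)\,\es_{j-1}(M).
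\end{equation}

\subsection{The setting}

Let $1\le n\le p$ and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with all $\lambda_i>0$. Let $X$ have rows $x_1,\dots,x_n$. For a fixed constant $K$ we assume that
\begin{enumerate}[({A}.1)]
\item\label{a:1} $x_j=\Sigma^{1/2}u_j$, where $u_1,\dots,u_n$ are independent copies of a random vector $u$;
\item the coordinates of $u$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$;
\item\label{a:3} each coordinate of $u$ has a density bounded by $K$.
\end{enumerate}
These follow from the assumptions that \cite{CLB22} place on the covariates. We abbreviate
\[
A=XX^\top,\qquad \mu_j=\mu_j(A),\qquad \es_j=\es_j(\Sigma),\qquad \kappa_j=\es_j/\es_{j-1}.
\]

\begin{definition}\label{d:psi}
For $t>0$ and $0\le d\le p-n+1$, let
\[
\Psi_d(t):=\left(\frac{t^d\,\es_{n-1}}{d!\;\es_{n-1+d}}\right)^{1/2}\qquad\text{and}\qquad \Psi(t):=\min_d\Psi_d(t).
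\]
\end{definition}

\begin{definition}\label{d:edge}
Let $\df(\tau):=\sum_i\lambda_i/(\lambda_i+\tau)$ and $F(\tau):=\tau\,(\df(\tau)-n+\frac12)$. Let $\kappa>0$ solve $\df(\kappa)=n-\frac12$. The \emph{effective dimension} and the \emph{edge} are
\[
D:=\sum_i\frac{\lambda_i\kappa}{(\lambda_i+\kappa)^2}\qquad\text{and}\qquad \mu_\star:=\max_{\tau>0}F(\tau).
\]
We also set $d_0:=\lfloor D/2\rfloor+1$.
\end{definition}

The shift by $\frac12$ lets us include square matrices. The next lemma, proved in Appendix~\ref{a:det}, connects the two definitions.

\begin{lemma}\label{l:det}
Let $j\ge1$ and $\tau>0$.
\begin{enumerate}[(a)]
\item If $\df(\tau)\ge j-\frac12$, then $j\le p$ and $\kappa_j\ge\tau/4$. If $j\le p$ and $\df(\tau)\le j-\frac12$, then $\kappa_j\le4\tau$. In particular $\kappa/4\le\kappa_n\le4\kappa$.
\item We have $D\ge\frac14$ and $\kappa D/4\le\mu_\star\le\kappa D$. Also $\df(\kappa/2)\ge n-\frac12+D/2$, and $\df(s\kappa)\ge n-\frac12-sD$ for $s\ge1$.
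\item We have $d_0\le p-n+1$ and $\Psi_{d_0}(t)\le(16et/(\kappa D))^{d_0/2}$.
\end{enumerate}
\end{lemma}

\section{Main results}\label{s:main}

Our first theorem gives the lower tail and the order of magnitude of $\mu_n$.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:1}--\ref{a:3}, there is a constant $C$ depending only on $K$ such that, for all $n\le p$, all $\Sigma$ and all $t>0$,
\begin{equation}\label{e:main}
\Pr[\mu_n\le t]\le\Psi(Ct).
\end{equation}
Moreover, for all $\eps>0$ and $L\ge1$,
\begin{equation}\label{e:scale}
\Pr[\mu_n\le\eps\mu_\star]\le(C\eps)^{d_0/2}\qquad\text{and}\qquad \Pr[\mu_n\ge L\mu_\star]\le CL^{-1/12}.
\end{equation}
\end{theorem}

Different choices of $d$ in \eqref{e:main} give the earlier bounds. If $\Sigma=I$ and $d=p-n+1$, then $\es_{n-1}/\es_p=\binom pd\le(ep/d)^d$. Since $\sqrt p-\sqrt{n-1}\le d/\sqrt p$, we get \eqref{e:rv} without its additive term. If $r=\Tr\Sigma/\|\Sigma\|_{op}\ge4n$ and $d=\lfloor r/4\rfloor$, then \eqref{e:elem} gives $\kappa_{n-1+d}\ge\Tr\Sigma/(4d)$, and we get \eqref{e:clb}. If $p=n$, the bound is $C\sqrt{t\Tr\Sigma^{-1}}$.

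Our second theorem identifies the leading constant.

\begin{theorem}\label{t:edge}
Under Assumptions \ref{a:1}--\ref{a:3}, for every $\eps>0$ there is a $D_0$, depending only on $\eps$ and $K$, such that the following holds. If $D\ge D_0$, then with probability at least $1-\eps$,
\[
(1-\eps)\mu_\star\le\mu_n\le\mu_{n-1}\le(1+\eps)\mu_\star\qquad\text{and}\qquad \big|\kappa\Tr(A^{-1})-1\big|\le\eps .
\]
\end{theorem}

No relation among $D$, $n$, $p$ and the condition number of $\Sigma$ is assumed. Some condition like $D\to\infty$ is needed, since $\mu_n$ does not concentrate for a square isotropic matrix \cite{Ede88}. Evaluating Definition~\ref{d:edge} gives the following examples as $n\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
$\lambda_i$ & dimension & $D$ is asymptotic to & $\mu_n$ is asymptotic to\\ \hline
$1$ & $p-n\to\infty$ & $n(p-n)/p$ & $(\sqrt p-\sqrt n)^2$\\
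$i^{-\alpha}$, $\alpha>1$ & $p/n\to\infty$ & $n/\alpha$ & $(\alpha-1)^{\alpha-1}\big(\frac{\pi}{\alpha^2\sin(\pi/\alpha)}\big)^{\alpha}n^{1-\alpha}$\\
$\exp(-i^\beta)$, $0<\beta<1$ & $p\ge2n$ & $n^{1-\beta}/\beta$ & $n^{1-\beta}\lambda_n/(e\beta)$\\ \hline
\end{tabular}
\end{center}

We next return to the networks $x\mapsto a^\top Wx$ of \cite{CLB22}. Let $\by=X\theta^\star+\boldsymbol\eps$, where, given $X$, the noise has independent centered entries of constant variance $\sigma^2>0$ and bounded sub-Gaussian norm. Following \cite{AMN21}, they study the interpolant $\htheta$ that minimizes $\|\theta\|^{3/2}-w^\top\theta$, where $w$ encodes a balanced initialization ($aa^\top=WW^\top$). They show that $\htheta=\htheta_{\mathsf{OLS}}+\alpha^\star P^\perp w$, where $\htheta_{\mathsf{OLS}}=X^\top A^{-1}\by$ and $P^\perp$ projects onto the null space of $X$.

\begin{corollary}\label{c:net}
Consider a sequence of such problems with $D\to\infty$, $\kappa\to0$, and $\|\theta^\star\|,\|w\|$ bounded. Let $H$ be the $n\times n$ tangent kernel matrix at balanced weights representing $\htheta$. Then, in probability,
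\[
\frac{\alpha^\star}{\frac23(\sigma^2/\kappa)^{1/4}}\to1\qquad\text{and}\qquad\frac{\mu_n(H)}{\sigma\mu_\star/\sqrt\kappa}\to1 .
\]
\end{corollary}

The first limit was proved in \cite{CLB22} for benign covariances, with the tail sum of the spectrum divided by $n$ in place of $\kappa$. The corollary also covers the last two rows of the table. The eigenvalue $\mu_n(H)$ is the slowest rate of the linearized gradient flow on $\frac12\|\by-X\theta\|^2$ at the solution.

Finally, the function $\Psi$ cannot be improved for any covariance.

\begin{proposition}\label{p:lower}
There is an absolute constant $c>0$ such that, if $u$ is standard Gaussian, then for all $n\le p$, all $\Sigma$ and all $t>0$,
\[
\Pr[\mu_n\le t]\ge\tfrac12\Psi(ct).
\]
\end{proposition}

\begin{remark}
No such lower bound holds for all laws allowed by our assumptions. For $n=p=1$ the density of $u$ may vanish near zero.
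\end{remark}

\section{Proof details}\label{s:proofs}

Section~\ref{ss:res} analyzes the covariance that remains after some rows are projected out. Section~\ref{ss:few} treats matrices with few rows, and Section~\ref{ss:main} combines the two to prove Theorem~\ref{t:main}. Section~\ref{ss:bulk} uses that theorem to count eigenvalues on the scale $\mu_\star$. Section~\ref{ss:edge} excludes outliers and proves Theorem~\ref{t:edge}, and Section~\ref{ss:cor} proves the corollary.

\paragraph{A note about constants.} The letters $c,C,C_1,\dots$ denote positive constants that depend only on $K$, unless another dependence is stated. Unnumbered constants may change from line to line. A factor $C^d$ in front of $\Psi_d(t)$ only rescales $t$ by a constant.

We use the standard inequalities collected in Appendix~\ref{a:conc}, and the following small-ball estimate, which is proved there.

\begin{lemma}\label{l:ball}
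Let $\xi\in\R^p$ have independent coordinates with densities at most $\sqrt2K$. For any $M\succeq0$, any $h\in\R^p$, any integer $1\le b\le\rank M$ and any $t>0$,
\[
\Pr\big[\|M^{1/2}(\xi-h)\|^2\le t\big]\le(Ct/b)^{b/2}\,\es_b(M)^{-1/2}.
\]
\end{lemma}

\subsection{The residual covariance}\label{ss:res}

Let $P_m^\perp$ project onto the orthogonal complement of $x_1,\dots,x_m$, and let $R_m=\Sigma^{1/2}P_m^\perp\Sigma^{1/2}$. Almost surely $R_m$ has rank $p-m$, and
\[
R_0=\Sigma,\qquad R_m=R_{m-1}-\frac{R_{m-1}u_mu_m^\top R_{m-1}}{u_m^\top R_{m-1}u_m}.
\]
The squared distance from $x_{m+1}$ to the span of the earlier rows is $\Delta_m:=u_{m+1}^\top R_mu_{m+1}$. If $J$ indexes the last $k$ rows, the Schur complement formula gives
\begin{equation}\label{e:schur}
\big((A^{-1})_{JJ}\big)^{-1}=\big(u_i^\top R_{n-k}u_j\big)_{i,j\in J}.
\end{equation}

\begin{lemma}\label{l:key}
Let $a,m\ge0$, $d\ge1$ and $b=a+d$, with $m+b\le p$. Then
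\begin{align}
\E\,\frac{\es_a(R_m)}{\es_b(R_m)}&\le C\Big(\frac{b+1}{m+b+1}\Big)^d\,\frac{\es_{m+a}}{\es_{m+b}},\label{e:key1}\\
\E\big[\es_d(R_m)^{1/4}\big]&\le\left(C^d\binom{m+d}{d}\frac{\es_{m+d}}{\es_m}\right)^{1/4}.\label{e:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $R\succeq0$ have eigenvalues $r=(r_i)$, and let $r_{-i}$ be this list without its $i$th entry. For $1\le j\le\rank R$, let $Q_j(R)$ have the eigenvectors of $R$ and the eigenvalues $r_i\,\es_{j-1}(r_{-i})/\es_j(r)$. These sum to $j$. When $r_i>0$ the $i$th one equals
\[
\frac{r_i}{r_i+\es_j(r_{-i})/\es_{j-1}(r_{-i})},
\]
which lies in $[0,1]$ and is nondecreasing in $j$. So $0\preceq Q_j\preceq Q_{j'}\preceq I$ for $j\le j'\le\rank R$.

Put $R'=R-Ruu^\top R/(u^\top Ru)$. The matrix determinant lemma gives
\[
\det(I+sR')=\det(I+sR)\,\frac{u^\top R(I+sR)^{-1}u}{u^\top Ru}.
\]
Comparing the coefficients of $s^j$ yields $\es_j(R')=\es_{j+1}(R)\,u^\top Q_{j+1}(R)u/(u^\top Ru)$. The denominator cancels in a ratio of two such polynomials. Applying this $m$ times, we obtain
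\begin{equation}\label{e:product}
\frac{\es_a(R_m)}{\es_b(R_m)}=\frac{\es_{m+a}}{\es_{m+b}}\prod_{j=a+1}^{a+m}\frac{U_j}{U_j+V_j},
\end{equation}
where, with $l=m+a+1-j$,
\[
U_j=u_l^\top Q_j(R_{l-1})u_l,\qquad V_j=u_l^\top\big(Q_{j+d}(R_{l-1})-Q_j(R_{l-1})\big)u_l .
\]
We bound the expectation of each factor given $u_1,\dots,u_{l-1}$ by a deterministic number, and then multiply the bounds. Expectations in the rest of the proof are conditional in this sense.

The matrices of the forms $U_j$, $V_j$ and $U_j+V_j$ lie between $0$ and $I$. Their means are $j$, $d$ and $j+d$, so by Lemma~\ref{l:hw} their variances are at most $Cj$, $Cd$ and $C(j+d)$. By the Cauchy--Schwarz inequality,
\[
\E\frac{V_j}{U_j+V_j}\ge\frac{(\E V_j)^2}{\E[V_j(U_j+V_j)]}\ge\frac{d^2}{d(j+d)+C\sqrt{d(j+d)}}\ge\frac d{j+d}-\frac{C\sqrt d}{(j+d)^{3/2}}.
\]
So the $j$th factor of \eqref{e:product} has mean at most $\exp\big(-\frac d{j+d}+C\sqrt d\,(j+d)^{-3/2}\big)$. We have $\sum_{j\ge1}\sqrt d\,(j+d)^{-3/2}\le2$ and $\sum_{j=a+1}^{a+m}\frac1{j+d}\ge\log\frac{m+b+1}{b+1}$. This proves \eqref{e:key1}.

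For \eqref{e:key2}, take $a=0$ and invert \eqref{e:product}. By \eqref{e:elem}, $\es_j(Q_j)\ge1$, so Lemma~\ref{l:ball} gives $\Pr[U_j\le t]\le(Ct/j)^{j/2}$. For $j\ge9$ this implies $\|1/U_j\|_{L^4}\le C/j$. H\"older's inequality then gives
\[
\E\frac{V_j}{U_j}\le\frac dj+\frac1j\|V_j\|_{L^4}\|U_j-j\|_{L^2}\|1/U_j\|_{L^4}\le\frac dj+\frac{Cd}{j^{3/2}}.
\]
By Jensen's inequality, $\E(1+V_j/U_j)^{1/4}\le(1+d/j)^{1/4}\exp(Cdj^{-3/2})$. For $j\le8$,
\[
\E(1+V_j/U_j)^{1/4}\le1+(\E V_j)^{1/4}\big(\E U_j^{-1/3}\big)^{3/4}\le C(1+d/j)^{1/4}.
\]
Since $\prod_{j=1}^m(1+d/j)=\binom{m+d}d$, the bound \eqref{e:key2} follows.
\end{proof}

Combining Lemma~\ref{l:ball} with \eqref{e:key1} for $a=0$ gives a distance estimate: for $1\le d\le p-m$,
\begin{equation}\label{e:dist}
\Pr[\Delta_m\le t]\le\Big(\frac{Ct}{m+d}\Big)^{d/2}\Big(\frac{\es_m}{\es_{m+d}}\Big)^{1/2}.
\end{equation}

\subsection{Matrices with few rows}\label{ss:few}

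Fix $k,d\ge1$ and put $b=k-1+d$. Let $M\succeq0$ be deterministic, with rank at least $b$ and eigenvalues $r_1\ge r_2\ge\cdots$. Let $M'\preceq M$ have the same eigenvectors and the eigenvalues $\min\{r_i,r_k\}$. Define
\[
\Lambda:=\Tr M'+br_k,\qquad \psi(t):=\Big(\frac td\Big)^{d/2}\Big(\frac{\es_{k-1}(M)}{\es_b(M)}\Big)^{1/2}.
\]

\begin{lemma}\label{l:trunc}
For all $t>0$,
\[
\frac t\Lambda\le e\,\psi(t)^{2/d}\qquad\text{and}\qquad\Big(\frac\Lambda t\Big)^{(k-1)/2}\Big(\frac tb\Big)^{b/2}\es_b(M')^{-1/2}\le C^b\psi(t).
\]
\end{lemma}

\begin{proof}
Let $E=\es_d(r_k,r_{k+1},\dots)$. Splitting a set of $b$ indices into its first $k-1$ and last $d$ elements shows that $\es_b(M)\le\es_{k-1}(M)E$. Also $E\le(\Tr M')^d/d!\le(e\Lambda/d)^d$, which gives the first claim. For the second it suffices to show $\es_b(M')\ge C^{-b}(\Lambda/b)^{k-1}E$. If $\Tr M'\le2br_k$, this follows from $\es_b(M')\ge r_k^{k-1}E$ and $\Lambda\le3br_k$. Otherwise $\Lambda\le\frac32\Tr M'$, and \eqref{e:elem} gives $\es_b(M')\ge(\Tr M'/(2b))^b$, while $E\le(\Tr M')^d/d!\le e^b(\Tr M'/b)^d$.
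\end{proof}

\begin{lemma}\label{l:few}
If $k\le d$, the least eigenvalue of $(u_i^\top Mu_j)_{i,j\in[k]}$ is at most $t$ with probability at most $C^d\psi(t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:trunc} we may assume $t\le\Lambda$. Let $Y$ have the rows $y_j=M'^{1/2}u_j$ for $j\in[k]$. Since $M'\preceq M$, it suffices to bound $\Pr[\mu_k(YY^\top)\le t]$. Put $\beta_j=(1+\|y_j\|^2/t)^{1/2}$ and
\[
\Omega_l=\big\{g\in\R^k:\tfrac14\le\|g\|\le2,\ \|g\|_\infty\le2|g_l|\big\},\qquad l\in[k].
\]

We first show that one small vector produces many. Suppose $\|v\|=1$ and $\|Y^\top v\|^2\le t$, and let $v_l$ be a coordinate of largest absolute value, so $|v_l|\ge k^{-1/2}$. Draw $h$ uniformly from the box $\{h_l=0,\ |h_j|\le(2\sqrt k\beta_j)^{-1}\text{ for }j\ne l\}$. The coordinates of $h$ are independent and centered, so $\E_h\|Y^\top(v+h)\|^2\le2t$. Hence $\|Y^\top(v+h)\|^2\le4t$ on at least half of the box. For $s\in[\frac12,1]$ the map $(s,h)\mapsto s(v+h)$ is injective, takes values in $\Omega_l$, and has Jacobian $|v_l|s^{k-1}$. Therefore
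\[
\mathrm{vol}\{g\in\Omega_l:\|Y^\top g\|^2\le4t\}\ge2^{-k-1}k^{-k/2}\prod_{j\ne l}\beta_j^{-1}.
\]
Since $\mathrm{vol}(\Omega_l)\le(C/\sqrt k)^k$, Fubini's theorem gives
\begin{equation}\label{e:fubini}
\Pr[\mu_k(YY^\top)\le t]\le C^k\max_l\sup_{g\in\Omega_l}\E\Big[\prod_{j\ne l}\beta_j;\ \|Y^\top g\|^2\le4t\Big].
\end{equation}

It remains to separate the weights from the event. Lemma~\ref{l:hw} gives $\Pr[\|y_j\|^2>s\Lambda]\le2e^{-csb}$ for $s\ge2$. So for a large enough $C_0$ the variables $\eta_j=\Lambda^{-1/2}\|y_j\|\mathbf 1\{\|y_j\|^2>C_0\Lambda\}$ satisfy $\E\eta_j\le3^{-b}$. As $t\le\Lambda$, we have $\beta_j\le C(\Lambda/t)^{1/2}(1+\eta_j)$, and thus
\[
\prod_{j\ne l}\beta_j\le C^k(\Lambda/t)^{(k-1)/2}\sum_{T\subseteq[k]\setminus\{l\}}\ \prod_{j\in T}\eta_j .
\]
Fix $T$ and condition on the rows in $T$. Since $l\notin T$ and $g\in\Omega_l$,
\[
\tfrac1{16}\le\|g\|^2\le(1+4|T|)\|g_{T^c}\|^2\le5^{|T|}\|g_{T^c}\|^2 .
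\]
By Lemma~\ref{l:rv}, the vector $\sum_{j\notin T}g_ju_j/\|g_{T^c}\|$ satisfies the hypothesis of Lemma~\ref{l:ball}. So the conditional probability that $\|Y^\top g\|^2\le4t$ is at most $5^{b|T|/2}(Ct/b)^{b/2}\es_b(M')^{-1/2}$. The factor $5^{b|T|/2}$ is cancelled by $\E\prod_{j\in T}\eta_j\le3^{-b|T|}$. Summing over $T$ and using Lemma~\ref{l:trunc} bounds \eqref{e:fubini} by $C^b\psi(t)$, and $b\le2d$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ss:main}

To prove \eqref{e:main} we fix $1\le d\le p-n+1$ and show that $\Pr[\mu_n\le t]\le C^d\Psi_d(t)$.

\paragraph{The case $d\ge3$.} Let $k=\min\{d,n\}$ and cover $[n]$ by at most $2n/k$ sets $J$ of size $k$. Let $B_J$ consist of the columns of $A^{-1/2}$ indexed by $J$. Then $A^{-1}\preceq\sum_JB_JB_J^\top$, so
\[
1/\mu_n\le\sum_J\xi_J,\qquad\text{where }\xi_J:=\|(A^{-1})_{JJ}\|_{op}.
\]
By exchangeability, \eqref{e:schur}, Lemma~\ref{l:few} with $M=R_{n-k}$, and \eqref{e:key1}, we have $\Pr[\xi_J\ge s]\le(\gamma/s)^{d/2}$ for all $s>0$, where
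\[
\gamma=\frac Cd\cdot\frac{k+d}{n+d}\Big(\frac{\es_{n-1}}{\es_{n-1+d}}\Big)^{1/d}.
\]
Since $d/2\ge3/2$, integrating this tail gives $\E[\xi_J;\cE]\le3\gamma\,\Pr[\cE]^{1-2/d}$ for every event $\cE$. Taking $\cE=\{\mu_n\le t\}$, we find $\Pr[\cE]/t\le(6n\gamma/k)\Pr[\cE]^{1-2/d}$, that is, $\Pr[\cE]\le(6n\gamma t/k)^{d/2}$. For either value of $k$ we have $\frac nk\cdot\frac{k+d}{n+d}\le2$. As $d!\le d^d$, the claim follows.

\paragraph{The case $d\in\{1,2\}$.} Here the tail of $\xi_J$ is not integrable, and we use the eigenvector instead. If $n\le2$, the claim follows from $1/\mu_n\le\Tr A^{-1}$, \eqref{e:dist} and a union bound. Let $n\ge3$ and $\cE=\{\mu_n\le t\}$. Let $v$ be a uniformly chosen unit eigenvector of $A$ for $\mu_n$. By exchangeability, $\Pr[\cE]=\E[nv_1^2;\cE]$. The part where $nv_1^2<\frac12$ contributes at most $\frac12\Pr[\cE]$, so
\[
\Pr[\cE]\le4\sum_{W\in\{1/2,1,2,4,\dots\}}W\,\Pr[\cE,\ nv_1^2\ge W].
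\]
The last event is invariant under permutations of rows $2,\dots,n$. Given it, $v_2^2+v_3^2$ has mean at most $2/(n-1)\le3/n$, so it is at most $6/n$ with probability at least $\frac12$.

Let $M$ be the residual covariance of rows $4,\dots,n$. Use the notation of Section~\ref{ss:few} with $k=3$ and $b=d+2$, and put $y_j=M'^{1/2}u_j$ and $\psi=\psi(nt)$. On $\cE$ we have $\|v_1y_1+v_2y_2+v_3y_3\|^2\le\|X^\top v\|^2\le t$. Dividing by $v_1$ shows that $\Pr[\cE]\le8\sum_WW\,\Pr[\cE_W]$, where
\[
\cE_W=\big\{\|y_1+h_2y_2+h_3y_3\|^2\le nt/W\ \text{ for some }h_2^2+h_3^2\le6/W\big\}.
\]
Condition on $M,y_2,y_3$ and round each $h_j$ to a grid of spacing $W^{-1/2}(1+\|y_j\|^2/(nt))^{-1/2}$. There are at most $C\prod_{j=2,3}(1+\|y_j\|^2/(nt))^{1/2}$ grid points, and on $\cE_W$ one of them gives a squared norm of at most $9nt/W$. Apply Lemma~\ref{l:ball} to $u_1$ at each grid point, average over $y_2,y_3$, and use Lemma~\ref{l:trunc}:
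\[
\Pr[\cE_W\mid M]\le C\Big(1+\frac\Lambda{nt}\Big)\Big(\frac{nt}W\Big)^{b/2}\es_b(M')^{-1/2}\le CW^{-b/2}\psi\,(1+\psi^{2/d}).
\]
Since $b\ge3$, we have $\sum_WW\min\{1,\rho W^{-b/2}\}\le C\min\{\rho,\rho^{2/b}\}$ for every $\rho>0$. Considering $\psi\le1$ and $\psi>1$ separately gives $\sum_WW\,\Pr[\cE_W\mid M]\le C(\psi+\psi^2)$. By \eqref{e:key1}, $\E\psi^2\le C\Psi_d(t)^2$. Thus $\Pr[\cE]\le C(\Psi_d(t)+\Psi_d(t)^2)$, which suffices because $\Pr[\cE]\le1$.

This proves \eqref{e:main}. The first bound in \eqref{e:scale} follows from Lemma~\ref{l:det}(b,c).

\paragraph{The upper tail.} If $\mu_n$ were large, then adding a large multiple of the identity to $A$ would change $\Delta_{n-1}$ by only a constant factor. We show that it changes by more.

Let $s\ge1$ and $t=2s^2\kappa D$. Append to each row $N$ independent centered Gaussian coordinates of variance $t/N$, and mark the quantities of the enlarged model with a prime. As $N\to\infty$, Lemma~\ref{l:det}(b) gives
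\[
\df'(s\kappa)\to\df(s\kappa)+2sD>n-\tfrac12 .
\]
So $\kappa_n'\ge s\kappa/4$ for large $N$. Also $A'-A\to tI$ in probability. Hence, outside an event of probability $o(1)$, $\mu_n\ge t$ implies $A'\preceq3A$, and thus $\Delta'_{n-1}\le3\Delta_{n-1}$. For any $\rho>0$, \eqref{e:dist} and \eqref{e:key2} with $d=1$ give
\[
\Pr[\Delta'_{n-1}\le3\rho n\kappa]\le C(\rho/s)^{1/2},\qquad \Pr[\Delta_{n-1}\ge\rho n\kappa]\le\frac{\E(\Tr R_{n-1})^{1/4}}{(\rho n\kappa)^{1/4}}\le C\rho^{-1/4}.
\]
Take $\rho=s^{2/3}$ and let $N\to\infty$ to get $\Pr[\mu_n\ge2s^2\kappa D]\le Cs^{-1/6}$. Since $\kappa D\le4\mu_\star$, this is the second bound in \eqref{e:scale}. \qed

\subsection{Counting eigenvalues near the edge}\label{ss:bulk}

To prove Theorem~\ref{t:edge}, it suffices to show that every sequence of problems with $D\to\infty$ has a subsequence along which $\mu_n/\mu_\star$, $\mu_{n-1}/\mu_\star$ and $\kappa\Tr A^{-1}$ tend to one in probability. Fix such a sequence and rescale $\Sigma$ so that $\kappa=1$. Then $\gamma:=\mu_\star/D$ lies in $[\frac14,1]$, and we may assume $\gamma\to\gamma_\infty$. Below, ``with high probability'' means with probability tending to one.

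Let $z_i\in\R^n$ be the $i$th column of $X$ divided by $\sqrt{\lambda_i}$. These vectors are independent and $A=\sum_i\lambda_iz_iz_i^\top$. Put $A_i=A-\lambda_iz_iz_i^\top$. Define the rescaled counting measure and its Stieltjes transform by
\[
\nu=\frac1D\sum_j\delta_{\mu_j/D},\qquad S(\zeta)=\int\frac{\nu(dx)}{x-\zeta}=\Tr(A-\zeta DI)^{-1}.
\]

The deterministic counterpart of $\nu$ is a rescaled Marchenko--Pastur law. We use the following facts about it \cite{MP67}, \cite[Section~4]{SC95}. For $N=n-\frac12$ there is a probability measure on $[0,\infty)$ whose Stieltjes transform $m$ inverts the map $\zeta(m)=-1/m+N^{-1}\sum_i\lambda_i/(1+\lambda_im)$. If $m>0$ and $\zeta'(m)>0$, then $\zeta(m)$ lies outside its support and the transform equals $m$ there. Now $N\zeta(1/\tau)=F(\tau)$, and $F$ is strictly concave and tends to $-\infty$. After rescaling, we obtain a measure $\bar\nu$ supported in $[\gamma,\infty)$ whose Stieltjes transform satisfies
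\begin{equation}\label{e:mp}
\bar S\big(F(\tau)/D\big)=1/\tau\qquad\text{whenever }\tau>0\text{ and }F'(\tau)<0 .
\end{equation}
These arguments cover $(-\infty,\gamma)$. Taking $\tau=1$ gives $\bar S(0)=\int\bar\nu(dx)/x=1$.

\begin{lemma}\label{l:stieltjes}
There is a high-probability event $\cG$ such that $\E[|S(\zeta)-\bar S(\zeta)|;\cG]\le CD^{-1/2}$ for every $\zeta\in[-2,-1]$. Moreover, $\E\|A_i^{-1}\|_{op}^2\le C/D^2$, and both $\Tr A^{-1}$ and $z_i^\top A_i^{-1}z_i$ tend to one in probability, uniformly in $i$.
\end{lemma}

\begin{proof}
Deleting coordinate $i$ lowers $\df$ by at most one. By Lemma~\ref{l:det}(a,b), the reduced covariance has $\kappa_{n-1+d}\ge\frac18$ for $d=\lfloor D/2\rfloor$. So \eqref{e:main} gives $\Pr[\mu_n(A_i)\le t]\le(Ct/D)^{d/2}$, and \eqref{e:dist} gives $\Pr[(A_i^{-1})_{jj}\ge1/t]\le(Ct/n)^{d/2}$. For large $D$ it follows that
\[
\E\|A_i^{-1}\|_{op}^2\le C/D^2\qquad\text{and}\qquad\E(\Tr A_i^{-1})^2\le C .
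\]
Fix $\zeta\in[-2,0]$ and put $S=S(\zeta)$, $G_i=(A_i-\zeta DI)^{-1}$ and $q_i=z_i^\top G_iz_i$. By interlacing, $0\le\Tr G_i-S\le\|G_i\|_{op}$. The conditional variance of $q_i$ is at most $C\|G_i\|_{op}\Tr G_i$. Hence
\begin{equation}\label{e:qi}
\E(q_i-S)^2\le C/D .
\end{equation}

As usual in random matrix theory, the Sherman--Morrison formula gives
\[
n+\zeta DS=\Tr\big(A(A-\zeta DI)^{-1}\big)=\sum_i\frac{\lambda_iq_i}{1+\lambda_iq_i}.
\]
Let $\pi_i=\lambda_i/(1+\lambda_i)$ and $\omega_i=\pi_i(1-\pi_i)/D$, so that $\sum_i\omega_i=1$. Subtracting $n-\frac12=\sum_i\pi_i$ removes $n$ from the identity:
\begin{equation}\label{e:self}
\frac1{2D}+\zeta S=\sum_i\omega_ih_i(q_i),\qquad\text{where }h_i(q)=\frac{q-1}{1-\pi_i+\pi_iq}.
\end{equation}
Since $h_i(q)\le q-1$, we get $(1-\zeta)S\ge1-\sum_i\omega_i|q_i-S|$. By \eqref{e:qi}, the event $\cG=\{S(-2)\ge\frac14\}$ has high probability.

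On $\cG$ we have $S\ge\frac14$, and \eqref{e:elem} gives $\es_5(G_i)\ge\es_5((A+2DI)^{-1})\ge c$ for all $i$. The event $\{\es_5(G_i)\ge c\}$ is independent of $z_i$, so Lemma~\ref{l:ball} yields $\E[q_i^{-2};\cG]\le C$. Also
\[
|h_i(q_i)-h_i(S)|\le\frac{|q_i-S|}{\min\{1,q_i\}\min\{1,S\}}.
\]
Put $\Phi(q)=\sum_i\omega_ih_i(q)-\zeta q$. By \eqref{e:qi}, \eqref{e:self} and the Cauchy--Schwarz inequality, $\E[|\Phi(S)|;\cG]\le CD^{-1/2}$.

We have $\Phi(q)=q\,(F(1/q)/D-\zeta)$, so $\Phi$ vanishes at $\bar S(\zeta)$ by \eqref{e:mp}. Its derivative is $\sum_i\omega_i(1-\pi_i+\pi_iq)^{-2}-\zeta>0$. For $\zeta\le-1$ this is at least one, which proves the first claim. For $\zeta=0$ it is at least $\frac14$ on $(0,2]$, so $S(0)\to1$ in probability. The claim about $z_i^\top A_i^{-1}z_i$ now follows from \eqref{e:qi}.
\end{proof}

\begin{lemma}\label{l:bulk}
The following hold.
\begin{enumerate}[(a)]
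\item If $\varphi$ is a fixed function and $(1+x)\varphi(x)$ is continuous on $[0,\infty]$, then $\int\varphi\,d(\nu-\bar\nu)\to0$ in probability.
\item For $0<\theta<\gamma_\infty$ there is a $c_\theta>0$ such that, with high probability, $A$ has at most $D^{1-c_\theta}$ eigenvalues in $[0,\theta D]$.
\item For $\eps>0$, with high probability $\mu_{n-1}\le(\gamma_\infty+3\eps)D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $(1+x)/(x+s)$, $s\in[1,2]$, span a dense subspace of $C[0,\infty]$. Indeed, differentiating at $s=1$ shows that the closed span contains every polynomial in $1/(1+x)$. Now apply Lemma~\ref{l:stieltjes}, which also bounds the total mass of $\nu(dx)/(1+x)$ in probability.

(b) Let $r=\lfloor(\log D)/12\rfloor$ and $s_l=1+l/r$ for $0\le l\le r$. Let
\[
\varphi(x)=\prod_{l=0}^r\frac{\theta+s_l}{x+s_l}=\sum_{l=0}^r\frac{a_l}{x+s_l}.
\]
The coefficients satisfy $|a_l|\le3^{r+1}r^r/(l!(r-l)!)$, so $\sum_l|a_l|\le3(6e)^r\le3D^{1/4}$. We have $\varphi\ge1$ on $[0,\theta]$, and $\varphi(x)\le\frac3x(\frac{\theta+2}{\gamma+2})^r$ for $x\ge\gamma$. By Lemma~\ref{l:stieltjes},
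\[
\E\big[\nu([0,\theta]);\cG\big]\le3\Big(\frac{\theta+2}{\gamma+2}\Big)^r+CD^{-1/4}.
\]
The right side is at most a negative power of $D$, and Markov's inequality gives the claim.

(c) By (a), it suffices to bound $\bar\nu([\gamma,\gamma+\eps])$ below by a positive function of $\eps$, since then at least a constant multiple of $D$ eigenvalues lie below $(\gamma_\infty+3\eps)D$. Let $f=F/D$, let $0<\eta<\frac14$, and let $\tau=1/\bar S(\gamma-\eta)\le1$, so that $f(\tau)=\gamma-\eta$. For $0<s\le1$,
\[
|f''(s)|=\frac2D\sum_i\frac{\lambda_i^2}{(\lambda_i+s)^3}\le\frac2{s^2}.
\]
Taylor's theorem gives $\gamma\ge f((1-\sqrt\eta)\tau)\ge\gamma-\eta+\sqrt\eta\,\tau|f'(\tau)|-4\eta$, so $\tau|f'(\tau)|\le5\sqrt\eta$. Differentiating \eqref{e:mp},
\[
\frac1{5\sqrt\eta}\le\frac1{\tau^2|f'(\tau)|}=\int\frac{\bar\nu(dx)}{(x-\gamma+\eta)^2}\le\frac{\bar\nu([\gamma,\gamma+\eps])}{\eta^2}+\frac{1+\eps}{\eps^2}.
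\]
The last step uses $\int\bar\nu(dx)/x=1$ and $\gamma\le1$. Choosing $\eta$ small in terms of $\eps$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:edge}}\label{ss:edge}

It remains to show that none of the eigenvalues permitted by Lemma~\ref{l:bulk}(b) is present. A unit eigenvector $v$ has eigenvalue $\sum_i\lambda_i(z_i^\top v)^2$. We shall see that for eigenvalues below the edge this sum averages at least $\mu_\star$, which is impossible. The next lemma bounds one term of the sum.

\begin{lemma}\label{l:rankone}
Let $B\succ0$ and $\lambda>0$, and let $t>0$ not be an eigenvalue of $B$. Let $\Pi'$ and $\Pi$ be the spectral projections of $B$ and $B+\lambda zz^\top$ for $(-\infty,t)$. Put $z_-=\Pi'z$, $z_+=z-z_-$, and
\[
a=z_-^\top(tI-B)^{-1}z_-,\qquad b=z_+^\top(B-tI)^{-1}z_+,\qquad b_0=z_+^\top B^{-1}z_+ .
\]
If $a<b_0$, then $\rank\Pi=\rank\Pi'$ and
\[
\|\Pi z\|^2\ge\Big(1-\frac{\sqrt2\,a}{b_0-a}\Big)\frac{\|\Pi'z\|^2}{(1+\lambda b)^2}.
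\]
\end{lemma}

\begin{proof}
Since $b\ge b_0>a$, the determinant $\det(B+\lambda'zz^\top-tI)=\det(B-tI)(1+\lambda'(b-a))$ is nonzero for all $\lambda'\ge0$. So no eigenvalue crosses $t$, and the ranks agree.

Let $v$ range over an orthonormal eigenbasis of $B+\lambda zz^\top$, with eigenvalues $t+s_v$. Then
\begin{equation}\label{e:eigvec}
(B-tI-s_vI)v=-\lambda(z^\top v)z .
\end{equation}
If $s_v<0$, solving \eqref{e:eigvec} on the range of $I-\Pi'$ gives $z_+^\top v=-\lambda b_v\,z^\top v$ for some $b_v\in[0,b]$. Hence $z_-^\top v=(1+\lambda b_v)z^\top v$. Summing squares,
\begin{equation}\label{e:low}
\|\Pi z\|^2\ge\|\Pi z_-\|^2/(1+\lambda b)^2 .
\end{equation}

Now let $s_v>0$. Write the eigenvalues of $B$ below $t$ as $t-\ell_j$, with $0<\ell_j<t$, and let $g_j$ be the corresponding coordinates of $z$, so that $a=\sum_jg_j^2/\ell_j$. Solving \eqref{e:eigvec} on the range of $\Pi'$ and using the Cauchy--Schwarz inequality,
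\begin{equation}\label{e:high}
(z_-^\top v)^2=\lambda^2(z^\top v)^2\Big(\sum_j\frac{g_j^2}{\ell_j+s_v}\Big)^2\le a\sum_jg_j^2\,\frac{\lambda^2(z^\top v)^2\,\ell_j}{\ell_j^2+s_v^2}.
\end{equation}
For $0<\ell<t$ let $q=z^\top(B-(t+\mathrm i\ell)I)^{-1}z$. Summing over the whole eigenbasis and applying the Sherman--Morrison formula,
\[
\sum_v\frac{\lambda^2(z^\top v)^2\,\ell}{\ell^2+s_v^2}=\operatorname{Im}\frac{\lambda^2q}{1+\lambda q}=\operatorname{Im}\frac{-1}{\lambda^{-1}+q}\le\frac1{|\lambda^{-1}+q|}.
\]
An eigenvalue $t+x$ of $B$ enters $\operatorname{Re}q+\operatorname{Im}q$ with the factor $(x+\ell)/(x^2+\ell^2)$. This is at least $1/(x+t)$ if $x>0$, and at least $-1/|x|$ if $x<0$. So $\operatorname{Re}q+\operatorname{Im}q\ge b_0-a$, and $|\lambda^{-1}+q|\ge(b_0-a)/\sqrt2$. Summing \eqref{e:high} over $v$ with $s_v>0$ gives $\|(I-\Pi)z_-\|^2\le\sqrt2\,a\|z_-\|^2/(b_0-a)$. Combine this with \eqref{e:low}.
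\end{proof}

We now finish the proof of the theorem. Fix $0<\theta_0<\theta_1<\theta_2<\gamma_\infty$, and draw $t$ uniformly from $[\theta_0D,\theta_1D]$, independently of $X$. Let $\Pi$ be the spectral projection of $A$ for $(-\infty,t)$, let $P=\Pr[\mu_n<t]$, and let $\bar s=\bar S(\theta_1)\ge1$. Choose any index $i$ in each problem of the sequence. We apply Lemma~\ref{l:rankone} to $B=A_i$, $z=z_i$ and $\lambda=\lambda_i$, and estimate $a$, $b$ and $b_0$.

Call an eigenvalue $\mu_j'$ of $A_i$ low if $\mu_j'\le\theta_2D$, and high otherwise. By Lemma~\ref{l:bulk}(b) and interlacing, with high probability there are $O(D^{1-c'})$ low eigenvalues, for some $c'>0$. In that case $t$ is within distance one of a low eigenvalue with probability $O(D^{-c'})$. The expectation over $t$ of $\sum_{\text{low}}|\mu_j'-t|^{-1}$, restricted to the complementary event, is $O(D^{-c'}\log D)$. So this sum tends to zero in probability.

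For the high eigenvalues, apply Lemma~\ref{l:bulk}(a) to $\varphi(x)=1/(\max\{x,\theta_2\}-\theta_1)$. This function is bounded and monotone, so by interlacing, passing from $A$ to $A_i$ changes its integral by $O(1/D)$. Hence $\sum_{\text{high}}(\mu_j'-t)^{-1}\le\bar s+o(1)$ with high probability, and each term of this sum is $O(1/D)$.

The vector $z_i$ is independent of $(A_i,t)$. Use Markov's inequality for the low eigenvalues and Lemma~\ref{l:hw} for the high ones. With high probability,
\[
a=o(1)\qquad\text{and}\qquad b\le(1+o(1))\bar s .
\]
The difference $z_i^\top A_i^{-1}z_i-b_0$ is nonnegative, with conditional mean at most $\rank(\Pi')\|A_i^{-1}\|_{op}$. So Lemma~\ref{l:stieltjes} gives $b_0\to1$ in probability.

Let $Z=\|\Pi'z_i\|^2/\rank\Pi'$, with $0/0=0$. Then $\E Z^2\le C$. Also $\E Z=\Pr[\mu_n(A_i)<t]\ge P$, because $A_i\preceq A$. An event of probability $o(1)$ contributes $o(1)$ to $\E Z$, so Lemma~\ref{l:rankone} gives
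\[
\E\,\frac{\|\Pi z_i\|^2}{\rank\Pi}\ge\frac{P-o(1)}{(1+\lambda_i\bar s)^2}.
\]
The error is uniform in $i$, since the indices were chosen arbitrarily. Multiply by $\lambda_i$ and sum. As $\sum_i\lambda_i\|\Pi z_i\|^2=\Tr(A\Pi)\le\theta_1D\rank\Pi$, we obtain
\[
\theta_1D\,P\ge(P-o(1))\sum_i\frac{\lambda_i}{(1+\lambda_i\bar s)^2}.
\]
With $\tau=1/\bar s$, the last sum equals $F(\tau)-\tau F'(\tau)$. This is the value at zero of a decreasing tangent line to the concave function $F$, so it is at least $\max F=\gamma D$. Therefore $P\le(\theta_1/\gamma)P+o(1)$, and $P\to0$.

Thus $\Pr[\mu_n<\theta_0D]\to0$ for every $\theta_0<\gamma_\infty$. Together with Lemma~\ref{l:bulk}(c) and Lemma~\ref{l:stieltjes}, this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{c:net}}\label{ss:cor}

All limits here are in probability. By Theorem~\ref{t:edge}, $\kappa\Tr A^{-1}\to1$ and $\|A^{-1}\|_{op}/\Tr A^{-1}\to0$. Lemma~\ref{l:hw} then gives $\|X^\top A^{-1}\boldsymbol\eps\|^2=\boldsymbol\eps^\top A^{-1}\boldsymbol\eps\sim\sigma^2/\kappa\to\infty$. Since $\theta^\star$ is bounded, $\|\htheta_{\mathsf{OLS}}\|\sim\sigma/\sqrt\kappa$. By \cite[Lemma~4.1]{CLB22},
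\[
81(\alpha^\star)^2=8\|P^\perp w\|^2+\big(64\|P^\perp w\|^4+1296\|\htheta_{\mathsf{OLS}}\|^2\big)^{1/2}.
\]
This gives the first limit, and also $\|\htheta\|\sim\sigma/\sqrt\kappa$. Balanced weights representing $\htheta$ satisfy $W=a\htheta^\top/\|\htheta\|$ and $\|a\|^2=\|\htheta\|$. So
\[
H=\|a\|^2A+XW^\top WX^\top=\|\htheta\|\big(A+\by\by^\top/\|\htheta\|^2\big).
\]
By interlacing, $\mu_n\le\mu_n(H)/\|\htheta\|\le\mu_{n-1}$, and Theorem~\ref{t:edge} gives the second limit. \qed

\section{Proof of Proposition~\ref{p:lower}}\label{s:lower}

Since $\Psi$ is nondecreasing, it suffices to show $\Pr[\mu_n\le Ct]\ge\frac12\Psi(t/C)$. Let $\delta$ be a small constant, chosen last. If $t\ge\delta\kappa D$, then \eqref{e:scale} gives $\Pr[\mu_n\le Ct]\ge\frac12$, and $\Psi\le1$. So assume $t<\delta\kappa D$.

Let $d$ attain the minimum in $\Psi(t)$, and write $\Psi=\Psi_d(t)$. By Lemma~\ref{l:det}(a,c), we have $d\ge1$ and
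\begin{equation}\label{e:sandwich}
\Big(\frac t{4d\kappa}\Big)^{d/2}\le\Psi\le(16e\delta)^{d_0/2}.
\end{equation}
It follows that
\begin{equation}\label{e:small}
t/(d\kappa)\le C\delta .
\end{equation}
For $d\le d_0$ this comes from \eqref{e:sandwich}, and for $d>d_0$ it comes from $d>D/2$. Our goal is $\Pr[\mu_n\le Ct]\ge C^{-d}\Psi$, which suffices because $C^{-d}\Psi=\Psi_d(t/C^2)\ge\Psi(t/C^2)$.

We use the following observation twice. Suppose $\xi\ge0$ satisfies $\Pr[\xi\le s]\le(Cs)^{d/2}\Psi$ for all $s>0$, and let $c>0$ be a constant. Integration gives $\E e^{-cd\xi/2}\le C^d\Psi$, so
\begin{equation}\label{e:obs}
\E[e^{-cd\xi};\ \xi>L]\le C^de^{-cdL/2}\,\Psi\qquad\text{for all }L>0 .
\end{equation}

\paragraph{One row is close to the span of the others.} Write $R=R_{n-1}$, $\Delta=\Delta_{n-1}$ and $\tau=t(n+d)/d^2$. For $j\ge1$, the minimality of $d$ gives $\es_{n-1+j}/\es_{n-1}\le(et/j)^j\Psi^{-2}$. Also $\binom{n-1+j}j\le(e(n+j)/j)^j$. Expanding the determinant and using \eqref{e:key2},
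\[
\E\det(I+R/\tau)^{1/4}\le\sum_j\E\Big(\frac{\es_j(R)}{\tau^j}\Big)^{1/4}\le\Psi^{-1/2}\Big[1+\sum_{j\ge1}\Big(\frac{Cd^2(n+j)}{j^2(n+d)}\Big)^{j/4}\Big]\le C^d\Psi^{-1/2}.
\]
For the last step, note that the $j$th term is at most $(Cd/j)^{j/2}$ if $j\le d$, and at most $(Cd/j)^{j/4}$ if $j>d$. Since $u_n$ is Gaussian, Jensen's inequality gives
\[
\E e^{-\Delta/(2\tau)}=\E\det(I+R/\tau)^{-1/2}\ge C^{-d}\Psi .
\]
By \eqref{e:dist}, the observation \eqref{e:obs} applies to $\xi=\Delta/(d\tau)$. Hence there are constants $C_1,L_1$ such that
\begin{equation}\label{e:close}
\Pr[\Delta\le L_1d\tau]\ge C_1^{-d}\Psi .
\end{equation}
If $d\ge n$, then $d\tau\le2t$, and we are done because $\mu_n\le\Delta$.

\paragraph{A small eigenvalue is the likely cause.} Let $d<n$. Since $1/\Delta=(A^{-1})_{nn}$, the event in \eqref{e:close} implies $n(A^{-1})_{nn}\ge c_1d/t$, where $c_1=1/(2L_1)$. The law of $A$ is invariant under orthogonal conjugation. So, given the spectrum, $(A^{-1})_{nn}$ is distributed as $\|A^{-1/2}g\|^2$ for a uniform unit vector $g$. If $\Tr A^{-1}\le c_1d/(4t)$, Lemma~\ref{l:rot}(a) bounds the conditional probability of our event by $2e^{-cd\mu_n/t}$. Therefore, for any $L$,
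\begin{equation}\label{e:three}
C_1^{-d}\Psi\le\Pr[\mu_n\le Lt]+2\,\E[e^{-cd\mu_n/t};\ \mu_n>Lt]+\Pr[\cB],
\end{equation}
where $\cB=\{\mu_n>Lt,\ \Tr A^{-1}>c_1d/(4t)\}$. By \eqref{e:main}, the observation \eqref{e:obs} applies to $\xi=\mu_n/t$. So the middle term is at most $\frac13C_1^{-d}\Psi$ if $L$ is a large constant.

On $\cB$ we have $n\ge\Tr A^{-1}/\|A^{-1}\|_{op}\ge c_1Ld/4$. So for large $L$, either $\cB$ is empty, or $n\ge2d$ and Lemma~\ref{l:rot}(b) applies on $\cB$ with $k=2d$. Let $J$ index the last $2d$ rows. Given a spectrum in $\cB$, with probability at least $\frac12$,
\[
(A^{-1})_{JJ}\succeq\frac{\Tr A^{-1}}{4n}I\succeq\frac{c_1d}{16nt}I .
\]
By \eqref{e:schur} this forces $\Delta_{n-2d}\le Cnt/d$. Apply \eqref{e:dist} with $m=n-2d$ and with $2d$ in place of $d$. Since $\es_n/\es_{n-2d}\ge(\kappa/4)^{2d}$, the bounds \eqref{e:sandwich} and \eqref{e:small} give
\[
\Pr[\cB]\le\Big(\frac{Ct}{d\kappa}\Big)^d\le(C\delta)^{d/2}\Psi .
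\]
For small $\delta$ this is at most $\frac13C_1^{-d}\Psi$. Now \eqref{e:three} yields $\Pr[\mu_n\le Lt]\ge\frac13C_1^{-d}\Psi$. \qed

\section{Discussion}\label{s:disc}

In the theory of benign overfitting, the Gram matrix is bounded below by the sum of the small population eigenvalues. Our results show that the right quantity for a general spectrum is $\kappa D=\sum_i\lambda_i\kappa^2/(\lambda_i+\kappa)^2$. An eigenvalue below $\kappa$ contributes about $\lambda_i$, as in that theory. An eigenvalue above $\kappa$ contributes about $\kappa^2/\lambda_i$, and these contributions produce the scale in \eqref{e:rv} for nearly square matrices.

Several questions remain. We use bounded densities throughout. For discrete coordinates the tail bound needs an additive term for the probability of singularity, and we do not know whether that is the only change. The exponent $1/12$ in \eqref{e:scale} is an artifact of the proof, and we have not determined the upper tail. We also give no rate in Theorem~\ref{t:edge}. It would be interesting to know when the relative fluctuations of $\mu_n$ have the Tracy--Widom order $D^{-2/3}$.

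Finally, the proof of \eqref{e:key1} needs only isotropic rows whose quadratic forms have the variance given in Lemma~\ref{l:hw}, and which lie in general position. It may therefore be useful for covariates with dependent coordinates.

\appendix

\section{Proof of Lemma~\ref{l:det}}\label{a:det}

(a) Let $N$ be a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\tau)$. Then $\E N=\df(\tau)<p$, and $\Pr[N=j]/\Pr[N=j-1]=\kappa_j/\tau$, which is nonincreasing in $j$. If $\kappa_j<\tau/4$, then $\Pr[N=j-1+l]\le4^{-l}$ for $l\ge1$. So $\E N\le j-1+\sum_ll4^{-l}=j-\frac59<j-\frac12$. If $\kappa_j>4\tau$, then $\Pr[N=j-l]\le4^{-l}$, so $\E N\ge j-\frac49>j-\frac12$.

(b) At $\tau=\kappa$, the integer variable $N$ has variance $D$ and mean $n-\frac12$, so $D\ge\frac14$. With $\pi_i=\lambda_i/(\lambda_i+\kappa)$,
\[
\df(s\kappa)-n+\tfrac12=(1-s)\sum_i\frac{\pi_i(1-\pi_i)}{\pi_i+s(1-\pi_i)} .
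\]
Each denominator lies between $s$ and $1$. This gives both bounds on $\df$. It also gives $s(1-s)\kappa D\le F(s\kappa)\le(1-s)\kappa D$ for $s\le1$, and $F(s\kappa)\le0$ for $s\ge1$. The bounds on $\mu_\star$ follow.

(c) By (b), $\df(\kappa/2)\ge(n-1+d_0)-\frac12$. By (a), $n-1+d_0\le p$ and $\kappa_j\ge\kappa/8$ for all $j\le n-1+d_0$. Now use $d_0!\ge(d_0/e)^{d_0}$ and $d_0\ge D/2$. \qed

\section{Concentration inequalities}\label{a:conc}

\begin{lemma}[Hanson--Wright inequality \cite{RV13}]\label{l:hw}
Let $\xi$ have independent centered coordinates of variance one and sub-Gaussian norm at most $K$. For any symmetric $M$ and $s>0$,
\[
\Pr\big[|\xi^\top M\xi-\Tr M|>s\big]\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|_{op}\}\big).
\]
In particular, $\|\xi^\top M\xi-\Tr M\|_{L^4}\le C\|M\|_F$.
\end{lemma}

\begin{lemma}[{\cite[Theorems~1.1 and~1.2]{RV15}}]\label{l:rv}
Let $\xi$ have independent coordinates with densities at most $K$. Its orthogonal projection onto any $b$-dimensional subspace has density at most $(CK)^b$, for an absolute constant $C$. For any unit vector $v$, the density of $v^\top\xi$ is at most $\sqrt2K$.
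\end{lemma}

\begin{lemma}\label{l:rot}
Let $M\succeq0$ be a nonzero $n\times n$ matrix.
\begin{enumerate}[(a)]
\item If $g$ is a uniform unit vector and $s\ge4\Tr M$, then $\Pr[ng^\top Mg\ge s]\le2e^{-cs/\|M\|_{op}}$.
\item If $\Tr M\ge Ck\|M\|_{op}$ for a large enough $C$, then with probability at least $\frac12$ the compression of $M$ to a uniform $k$-dimensional subspace has least eigenvalue at least $\Tr M/(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is concentration on the sphere \cite[Theorem~5.1.4]{Ver18} for the function $\|M^{1/2}g\|$. It is $\|M\|_{op}^{1/2}$-Lipschitz and has mean at most $\sqrt{\Tr M/n}$. For (b), realize the subspace as the range of a standard Gaussian $n\times k$ matrix $G$. The hypothesis implies $n\ge Ck$. Lemma~\ref{l:hw} and a union bound over a $\frac14$-net of size $9^k$ give $G^\top MG\succeq\frac12\Tr(M)I$ and $G^\top G\preceq2nI$ with probability at least $\frac12$.
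\end{proof}

\subsection{Proof of Lemma~\ref{l:ball}}

Let $\phi(M)=\E\exp\big(-\frac bt(\xi-h)^\top M(\xi-h)\big)$. This is a convex function of $M$, and the probability in question is at most $e^b\phi(M)$. If $M$ has rank exactly $b$, then Lemma~\ref{l:rv} and a Gaussian integral over its range give $\phi(M)\le(Ct/b)^{b/2}\es_b(M)^{-1/2}$.

In general, let $r_1\ge r_2\ge\cdots$ be the eigenvalues of $M$. Let $i\ge0$ be the least index with
\[
r_{i+1}\le\rho:=\frac1{b-i}\sum_{l>i}r_l .
\]
The index $b-1$ qualifies, so $i\le b-1$ and $\rho>0$. If $i\ge1$, minimality gives $r_i>\rho$. Let $r'$ consist of $r_1,\dots,r_i$, then $b-i$ copies of $\rho$, then zeros. This vector majorizes $r$. So $M$ is a convex combination of matrices with spectrum $r'$, and by convexity
\[
\phi(M)\le(Ct/b)^{b/2}(r_1\cdots r_i\,\rho^{b-i})^{-1/2}.
\]
Finally,
\[
\es_b(M)\le\rho^b\prod_l\Big(1+\frac{r_l}\rho\Big)\le\rho^b\,e^{b-i}\prod_{l\le i}\frac{2r_l}\rho\le e^b\,r_1\cdots r_i\,\rho^{b-i},
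\]
which completes the proof. \qed

\end{document}
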